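\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Fop}{\operatorname{F}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{DEF}[thm]{Definition}
\numberwithin{equation}{section}

\title{The Communication Cost of Combining Layers in\\ Sparse Multi-Layer Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several sparse networks on the same $n$ subjects can jointly reveal communities that none of them reveals alone. Gong, Huang and Li located the threshold $F_2=1$ for this effect. We ask how much must be communicated to benefit from it when each network has a different owner. Pooling the networks costs $\Theta(n\log n)$ bits, whereas the answer has only $n$ bits.

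We show that, for protocols with a bounded number of rounds, the cost is governed by a second sharp threshold $F_4=1$, where $F_4$ is obtained from $F_2$ by squaring every correlation parameter. If $F_4<1$, weak recovery requires $\kappa_0n\log n$ bits. Here the messages are arbitrary and $\kappa_0>0$ does not depend on the number of rounds. If $F_4>1$, an efficient protocol succeeds with $\kappa n\log n$ bits for every $\kappa>0$, although $o(n\log n)$ bits never suffice. Detection with small error needs only $O(n\log\log n)$ bits whenever $F_2>1$. The lower bound rests on showing that any protocol with a small budget reveals, locally, no more about the labels than linking a small fraction of the subjects across anonymized copies of the networks.
\end{abstract}

\tableofcontents

\section{Introduction}

In the sparse stochastic block model (SBM) with two symmetric communities, the labels can be estimated better than by guessing exactly above the Kesten--Stigum threshold \cite{MNS15,Mas14,MNS18}. When several networks are observed on one population, their signals can be combined. For networks of constant average degree whose labels are noisy copies of a common labeling, Gong, Huang and Li \cite{GHL26} identified the joint threshold, as conjectured in \cite{YLS24}. Their result exhibits a regime in which every layer is useless alone, while the layers together allow recovery.

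The algorithms for this regime count paths that switch between layers many times, so they assume that all layers are stored in one place. The motivating examples, such as different social platforms, are held by different organizations. This suggests a question. \emph{Can the owners obtain the joint signal by exchanging summaries, or must they send an amount of data comparable to the networks themselves?}

We answer this question for protocols with any bounded number of rounds.
\begin{itemize}
\item Below a second threshold, which lies strictly inside the recoverable region, a fixed fraction of the size of the data must be communicated. This is our main contribution.
\item Above that threshold, an arbitrarily small fraction suffices, and the protocol runs in polynomial time.
\end{itemize}

\subsection{Distributed multi-layer SBMs and main results}

We use the model of \cite{GHL26} without the covariate matrix. All parameters are fixed and known, and $n\to\infty$.

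\begin{DEF}[Multi-layer SBM]
Let $L\ge2$, $\rho\in(0,1]$, $\lambda_\ell>0$ and $\epsilon_\ell\in(0,1)$. Let $\bm x\in\{\pm1\}^n$ be uniform, and set $\bm x_\ell(i)=\bm x(i)\bm z_\ell(i)$, where the $\bm z_\ell(i)$ are independent signs with mean $\rho$. Given the labels, each pair $\{i,j\}$ is an edge of $\bm G_\ell$ with probability $\frac{\lambda_\ell}{n}(1+\epsilon_\ell\bm x_\ell(i)\bm x_\ell(j))$, independently over pairs and over $\ell\in[L]$. We call this law $\Pb$. Under the null law $\Qb$, the $\bm G_\ell$ are independent Erd\H os--R\'enyi graphs with edge probabilities $\lambda_\ell/n$.
\end{DEF}

\begin{DEF}[Protocol]
Party $\ell$ sees only $\bm G_\ell$. In each round the parties in turn write a message on a public blackboard. A message is any function of the writer's graph, the blackboard and random coins, with values in a prefix-free set of binary strings determined by the blackboard. Finally one party computes the output from its own graph and the blackboard. An $(r,\mathsf C)$-protocol has $r$ rounds and always writes at most $\mathsf C$ bits in total.
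\end{DEF}

\begin{DEF}[Weak recovery \cite{GHL26}]
An output $\mathcal X\in\mathbb R^{n\times n}$ achieves weak recovery if
\[
\liminf_{n\to\infty}\E_\Pb\bigg[\frac{\langle\mathcal X,\bm x\bm x^\top\rangle}{\|\mathcal X\|_{\Fop}\|\bm x\bm x^\top\|_{\Fop}}\bigg]>0 .
\]
\end{DEF}

Throughout we assume that each layer is below its own threshold:
\begin{equation}\label{eq-sub}
\epsilon_\ell^2\lambda_\ell<1\quad\text{for all }\ell\in[L].
\end{equation}
For $k\in\{2,4\}$ define
\begin{equation}
F_k=\sum_{\ell=1}^L\frac{\rho^{2k}\epsilon_\ell^k\lambda_\ell}{1-(1-\rho^{2k})\epsilon_\ell^k\lambda_\ell}.
\end{equation}
We have $F_4<F_2$. Under \eqref{eq-sub}, the main theorem of \cite{GHL26} states that weak recovery from the pooled graphs is possible if $F_2>1$ and impossible if $F_2<1$. Thus one round and $O(n\log n)$ bits suffice when $F_2>1$.

\begin{thm}\label{thm-main}
Assume \eqref{eq-sub}.
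\begin{enumerate}[label=(\roman*)]
\item If $F_4<1$, there is $\kappa_0>0$ such that, for every fixed $r$, no $(r,\kappa_0n\log n)$-protocol achieves weak recovery.
\item If $F_4>1$, then for every $\kappa\in(0,\frac12)$ there is a polynomial-time $(r,\kappa n\log n)$-protocol with $r=O(\log(1/\kappa))$ that achieves weak recovery.
\item For any value of $F_4$ and every fixed $r$, no $(r,o(n\log n))$-protocol achieves weak recovery.
\end{enumerate}
Parts (i) and (iii) hold even if every layer is published free of charge after an independent uniform relabeling of its vertices.
\end{thm}

\begin{thm}\label{thm-detect}
Assume \eqref{eq-sub} and $F_2>1$. For every $\alpha>0$ there is a polynomial-time protocol with a bounded number of rounds and $O(n\log\log n)$ bits that tests $\Pb$ against $\Qb$ with total error probability at most $\alpha+o(1)$.
\end{thm}

\begin{remark}
Take $L=2$, $\rho=1$ and equal parameters in the two layers. Both $(\lambda,\epsilon^2)=(3,\frac14)$ and $(\lambda,\epsilon^2)=(1,\frac34)$ give $\epsilon^2\lambda=\frac34$ and $F_2=\frac32$. In the first case $F_4=\frac38$, and in the second $F_4=\frac98$. Hence the signal-to-noise ratios that decide whether recovery is possible do not decide its cost. Nor does the cost of detection: although the two tasks have the same statistical threshold, detection is strictly cheaper.
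\end{remark}

\begin{remark}
The following heuristic explains the fourth power. Let $\rho=1$, $\epsilon_\ell=\epsilon$ and $d=\sum_\ell\lambda_\ell$. With $\kappa n$ edges the parties can publish $\kappa nd^{-m}$ balls of radius $m$. Each ball is adjacent to about $\kappa d^m$ others, and the centers of adjacent balls have correlation about $\epsilon^{2m}$. The balls thus form a block model with signal-to-noise ratio about $\kappa(d\epsilon^4)^m$. Theorem~\ref{thm-main}(i) says that no encoding improves on the resulting threshold.
\end{remark}

\subsection{Discussions and other related works}

\noindent{\bf Multi-layer SBMs.} The model with noisy layer labels comes from \cite{CLM22}. Thresholds at diverging degree appear in \cite{MN23,YLS24}. Since \cite{GHL26}, computational limits with more communities have been studied in \cite{Li26}, and spectral methods for the Gaussian analogue in \cite{YSL26}. These works assume pooled data. Federated and private procedures are analyzed in \cite{KH21,GLCM23}.

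\medskip
\noindent{\bf Communication lower bounds.} Data processing inequalities give sharp bounds for many distributed estimation problems \cite{BGM+16,HLPS19}. Worst-case distributed graph clustering is understood up to polylogarithmic factors \cite{CSWZ16}, but our question is entirely about one such factor. One-way bounds of order $n\log n$ are known for worst-case problems such as connectivity \cite{SW15}. The closest average-case results come from streaming Max-Cut, where parties holding sparse random graphs test for a hidden bipartition. There the bounds are $\Omega(n)$ for one pass \cite{KK19} and polynomial in $n$ for several passes \cite{FMW25}. By Theorem~\ref{thm-detect}, hardness of testing cannot yield Theorem~\ref{thm-main}. In particular, we cannot follow \cite{GHL26} in reducing recovery to detection.

\medskip
\noindent{\bf Techniques.} We adapt several known ideas. Exposing the coordinates on which a protocol has learned too much comes from lifting theorems \cite{GLM+16,GPW17}. Computing entropy by revealing labels in random order is the method of the area theorem \cite{MMU08} and of percolative entropy \cite{AP18}. The bound on information in a tree by squared path correlations goes back to \cite{EKPS00}. Proposition~\ref{prop-sub} is a weighted, unbounded-degree relative of the fact that small subgraphs of a near-Ramanujan graph have non-backtracking spectral radius at most about the square root of the degree \cite{Kah95,HMMP24}. Our protocols use Grothendieck's inequality, as in \cite{GV16}, and hashing, in the spirit of \cite{HW07}.

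The two main new steps are as follows. Lemma~\ref{lem-hide} shows that edges which cannot be guessed leave no trace in the posterior. Lemma~\ref{lem-unbiased} shows that interaction cannot select a set of subjects around which the labels are atypical.

\medskip
\noindent{\bf Open problems.} We do not determine the best $\kappa_0$, and we do not treat $F_4=1$ beyond part (iii). Our lower bounds give no explicit rate when $r$ grows with $n$. They also do not cover a party holding the covariate matrix of \cite{GHL26}. We expect that covariates below their own spectral threshold leave the condition $F_4=1$ unchanged.

\subsection{Notation and paper organization}

Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. Put
\[
h(\theta)=\tfrac{1+\theta}{2}\log(1+\theta)+\tfrac{1-\theta}{2}\log(1-\theta),
\]
so that a sign with mean $\theta$ has entropy $\log2-h(\theta)$. We write w.h.p.\ for ``with probability $1-o(1)$''. Constants $C$ may change from line to line.

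{\em Weighted graphs.} Each edge $e$ has a weight $\theta_e\in(0,1]$ from a fixed finite set. For a walk $\gamma$ let $w(\gamma)=\prod_{e\in\gamma}\theta_e^2$. In a tree, $w(u,v)$ denotes this quantity for the path from $u$ to $v$. The ball of radius $R$ about $o$ is $B_R(o)$.

{\em Broadcast labels.} Under the broadcast law on a weighted tree, one label is a uniform sign, and the products $X_uX_v$ along the edges are independent of it and of each other, with means $\theta_{uv}$. Quantities defined through the tree structure of a ball are set to zero if the ball contains a cycle.

Section~\ref{sec-lower} proves parts (i) and (iii) of Theorem~\ref{thm-main}. Section~\ref{sec-upper} proves part (ii) and Theorem~\ref{thm-detect}. Appendix~\ref{sec-app} contains two proofs deferred from Section~\ref{sec-lower}.

\section{Communication lower bound}\label{sec-lower}

By averaging we may fix the random coins. We give the parties anonymized copies of all layers. After each message we also reveal where a few more subjects sit in these copies. We then show by induction that each party's posterior is locally the broadcast law on the graph that this party can see.

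\subsection{Anonymized layers and sparse linking}

Let $V_0=[n]$ be the set of subjects, and let $V_1,\dots,V_L$ be further disjoint sets of size $n$. Let $\tau_\ell:V_0\to V_\ell$ be independent uniform bijections, and let $\widetilde G_\ell=\tau_\ell(\bm G_\ell)$. We publish $\widetilde G=(\widetilde G_\ell)_\ell$ and give $\tau_\ell$ to party $\ell$. Label the vertices by $X_i=\bm x(i)$ and $X_{\tau_\ell(i)}=\bm x_\ell(i)$. The joint law of $(X,\widetilde G,\tau)$ is proportional to
\begin{equation}\label{eq-joint}
\prod_{\ell=1}^L\Big(\Pb(\widetilde G_\ell\mid X_{V_\ell})\prod_{i=1}^n\big(1+\rho X_iX_{\tau_\ell(i)}\big)\Big).
\end{equation}
Thus $\widetilde G_1,\dots,\widetilde G_L,\tau_1,\dots,\tau_L$ are independent given $X$.

Let $\Gamma$ be the graph on $V_0\cup\dots\cup V_L$ formed by the edges of each $\widetilde G_\ell$, with weight $\epsilon_\ell$, and the \emph{links} $\{i,\tau_\ell(i)\}$ of each party $\ell$, with weight $\rho$. Given $T\subset[n]$, call the links at subjects outside $T$ \emph{hidden}. Let $\Gamma_T$ be $\Gamma$ without its hidden links. Let $\Gamma_{T,k}$ be $\Gamma_T$ together with all links of party $k$. A subject outside $T$ is isolated in $\Gamma_T$ and is a leaf of $\Gamma_{T,k}$.

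We use the standard branching process approximation (see, e.g., \cite{MNS15}). For fixed $R$, the empirical distribution of the labeled $R$-balls of $\Gamma$ converges in probability to that of a random tree with broadcast labels. In this tree a subject has one neighbor in each layer. A vertex of layer $\ell$ has one subject as a neighbor, and a Poisson$(\lambda_\ell)$ number of children in its own layer. Moreover, if $b_m(v)$ counts the non-backtracking walks of length at most $m$ from $v$ in $\Gamma$, then
\begin{equation}\label{eq-mom}
\limsup_{n\to\infty}\frac1n\E\sum_vb_m(v)^q\le C_q^m\qquad(m,q\ge1).
\end{equation}

The threshold enters the lower bound only through the next result, which is proved in Appendix~\ref{app-sub}.

\begin{proposition}\label{prop-sub}
There are $\kappa_1\ge0$, $\zeta_1<1$ and $C$, with $\kappa_1>0$ if $F_4<1$, such that the following holds. Let $T$ be any random set, possibly depending on $\Gamma$, with
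\begin{equation}\label{eq-small}
|T|\le\kappa_1n+\op(n).
\end{equation}
Then for all $k$ and $m$ we have $\limsup_n\frac1n\E\sum_\gamma w(\gamma)\le C\zeta_1^m$, where $\gamma$ ranges over the non-backtracking walks of length $m$ in $\Gamma_{T,k}$.
\end{proposition}

We will show that weak recovery fails whenever $r$ is fixed and
\begin{equation}\label{eq-budget}
\mathsf C\le(\kappa_1/3+o(1))\,n\log n .
\end{equation}
This gives both (i) and (iii).

\subsection{Posteriors of maximal entropy}

In this subsection $W$ is a discrete random variable, $\Lambda$ is a weighted graph determined by $W$, and $X$ is a random labeling of $V(\Lambda)$ by signs. All three depend on $n$. Write $\Eb f=\frac1n\E\sum_{o\in V(\Lambda)}f(o)$ and $B_R=B_R(o)$. We always assume that $|V(\Lambda)|\ge n$ and that, for fixed $R$, we have $\Eb|B_R|^2=O(1)$ and $\Eb\mathbf 1\{B_R\text{ has a cycle}\}=o(1)$. For the graphs used below, this follows from local convergence and \eqref{eq-mom}. Define the Bethe entropy
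\[
\Sigma(\Lambda)=|V(\Lambda)|\log2-\sum_{e\in E(\Lambda)}h(\theta_e).
\]

\begin{DEF}
The graph $\Lambda$ is \emph{subcritical} if
\[
\omega_R:=\sup_{R'}\limsup_{n\to\infty}\Eb\min\Big\{1,\,2\sum_{v\in B_{R'}\setminus B_R}w(o,v)\Big\}\longrightarrow0\quad\text{as }R\to\infty .
\]
It is \emph{unbiased} if, for each $R$ and each bounded function $f$ of the isomorphism class of the labeled rooted ball $B_R$, replacing the labels by broadcast labels changes $\Eb f$ by $o(1)$. It is \emph{unbiased given $W$} if, for each $R$, the total variation distance between the law of $X_{B_R}$ given $W$ and the broadcast law has $\Eb$-mean $o(1)$. The pair $(W,\Lambda)$ is \emph{free} if $\Lambda$ is subcritical and unbiased and $H(X\mid W)\ge\E\Sigma(\Lambda)-o(n)$.
\end{DEF}

A graph that is unbiased given $W$ is unbiased. Let $p$ be uniform on $[0,1]$, and let $S$ contain each vertex other than $o$ independently with probability $p$, using fresh randomness. Put $\widehat m(A)=\E[X_o\mid W,X_A]$. For a subset $A$ of a ball, let $m(A)$ be the mean of $X_o$ given $X_A$, computed under the broadcast law. The following lemma is proved in Appendix~\ref{app-free}.

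\begin{lemma}\label{lem-free}
Let $\Lambda$ be subcritical and unbiased. Then $H(X\mid W)\le\E\Sigma(\Lambda)+o(n)$, and $(W,\Lambda)$ is free if and only if
\begin{equation}\label{eq-local}
\lim_{R\to\infty}\limsup_{n\to\infty}\Eb\big(\widehat m(S)-m(S\cap B_R)\big)^2=0 .
\end{equation}
If $(W,\Lambda)$ is free, then $\Lambda$ is unbiased given $W$, and for all $W$-measurable sets $D=D(o)\subset B_R(o)$,
\begin{equation}\label{eq-delete}
\Eb\,\widehat m(S\setminus D)^2\le\Eb\,\widehat m\big((S\cap B_R)\setminus D\big)^2+\omega_R+o(1).
\end{equation}
\end{lemma}

We now pass from $W$ to less information. The idea is that a predictor which benefits from the label of a vertex must be sensitive to whether that label is revealed. By Parseval's identity, such vertices lie in a short list.

\begin{lemma}\label{lem-hide}
Let $(W,\Lambda)$ be free and let $\Pi$ be a function of $W$. Let $\Lambda_0$ be a $\Pi$-measurable graph on $V(\Lambda)$, with balls $B^0_R$, that is subcritical and unbiased given $W$. Suppose that for every $R$ there is $R'$ such that all $(\Pi,X)$-measurable lists $\mathcal L(o)\subset V(\Lambda)$ of bounded size satisfy
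\begin{equation}\label{eq-guess}
\Eb\,\mathbf 1\big\{\mathcal L(o)\text{ meets }B_R(o)\setminus B^0_{R'}(o)\big\}=o(1).
\end{equation}
Then $(\Pi,\Lambda_0)$ is free.
\end{lemma}

\begin{proof}
Fix $R$ and let $D=B_R\setminus B^0_{R'}$. Put $f(A)=\E[X_o\mid\Pi,X_A]$ and $g(A)=2X_of(A)-f(A)^2$. Fix $p\in(0,1)$. Given $(\Pi,X,o)$, the variable $g(S)$ is a function of independent Bernoulli variables, and $|g|\le3$. Expand it as $\sum_Ag_A\phi_A(S)$ in the orthonormal product basis. Averaging over $S$ alone,
\[
\E_S\,g(S\setminus D)-\E_S\,g(S)=\sum_{\emptyset\ne A\subset D}g_A\phi_A(\emptyset).
\]
Let $\mathcal L(o)$ be the union of the sets $A$ with $|A|\le K$ and $|g_A|\ge\delta$. This list is $(\Pi,X)$-measurable, and $|\mathcal L(o)|\le9K/\delta^2$ by Parseval's identity. If $|D|\le K$ and the list misses $D$, the sum above is at most $C_{p,K}\delta$ in absolute value. Apply \eqref{eq-guess}, let $n\to\infty$, $\delta\to0$ and $K\to\infty$ in this order, and integrate over $p$. This gives the second equality in
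\begin{align*}
\Eb f(S)^2=\Eb g(S)=\Eb g(S\setminus D)+o(1)&\le\Eb\,\widehat m(S\setminus D)^2+o(1)\\
&\le\Eb\,\widehat m(S\cap B^0_{R'})^2+\omega_R+o(1).
\end{align*}
The first inequality holds because a conditional mean is the best predictor in $L^2$. The second uses \eqref{eq-delete} and $B_R\setminus D\subset B^0_{R'}$.

Let $m_0$ be the broadcast mean of $X_o$ given $X_{S\cap B^0_{R'}}$ in $\Lambda_0$. Since $\Lambda_0$ is unbiased given $W$, both $\Eb\,\widehat m(S\cap B^0_{R'})^2$ and $\Eb f(S)m_0=\Eb X_om_0$ equal $\Eb m_0^2+o(1)$. Hence $\Eb(f(S)-m_0)^2\le\omega_R+o(1)$. The same holds for every larger $R'$, so $(\Pi,\Lambda_0)$ satisfies \eqref{eq-local}.
\end{proof}

\subsection{Links that cannot be guessed}

Write $\imath(Y\mid\Pi)=-\log\Pb(Y\mid\Pi)$, evaluated at the realized values, and let $\tau_k^A$ be the restriction of $\tau_k$ to $A\subset[n]$. Error terms $\op(n\log n)$ are uniform over the subsets of $[n]$ involved. For any conditional sub-probability $q$, the ratio $q(Y\mid\Pi)/\Pb(Y\mid\Pi)$ has mean at most one. Hence
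\begin{equation}\label{eq-code}
\imath(Y\mid\Pi)\le-\log q(Y\mid\Pi)+3n\quad\text{with probability at least }1-e^{-3n},
\end{equation}
which allows a union bound over pairs of subsets of $[n]$. By Kraft's inequality, $-\log q$ may be replaced by the length of any prefix-free description of $Y$ given $\Pi$. We call $Y$ \emph{short} if it has such a description of length $\op(n\log n)$. For example, $X$ is short.

\begin{lemma}\label{lem-stable}
Suppose that $Z$ is short, or that $Z$ is independent of $\tau_k$ given $(X,\Pi)$. Then
\[
\imath(\tau_k^A\mid\tau_k^U,\Pi,Z)=\imath(\tau_k^A\mid\tau_k^U,\Pi)+\op(n\log n)\quad\text{for all }A,U\subset[n].
\]
\end{lemma}

\begin{proof}
By \eqref{eq-code}, conditioning on $Z$ raises $\imath$ by at most $3n$ w.h.p. It lowers $\imath$ by at most $\imath(Z\mid\tau_k^U,\Pi)$, which is $\op(n\log n)$ if $Z$ is short. In the second case, use the first case to add $X$ to the conditioning on both sides. The two sides then coincide.
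\end{proof}

For a $\Pi$-measurable set $T$, we say that $\tau_k$ is \emph{spread outside $T$ given $\Pi$} if
\[
\imath(\tau_k^A\mid\Pi)\ge\tfrac23|A|\log n-\op(n\log n)\quad\text{for all }A\subset[n]\setminus T .
\]

\begin{lemma}\label{lem-guess}
Suppose that $\tau_k$ is spread outside $T$ given $\Pi$. Let $\Lambda_0$ be a $\Pi$-measurable spanning subgraph of $\Gamma$ in which the subjects outside $T$ are isolated. Obtain $\Lambda$ by adding the links of party $k$ at these subjects. Then \eqref{eq-guess} holds with $R'=R$ for all lists of bounded size computed from $\Pi$ and a short variable $Z$.
\end{lemma}

\begin{proof}
Suppose not. Then, along a subsequence and with probability bounded below, there are $\Omega(n)$ vertices $u$ whose list contains some $v\in B_R(u)\setminus B_R^0(u)$. By \eqref{eq-mom} we may keep only those $u$ whose $2R$-ball in $\Gamma$ has size at most a large constant. Among these we select $\Omega(n)$ with disjoint $R$-balls.

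The added links end in leaves of $\Lambda$, so each selected pair $\{u,v\}$ is of one of two kinds.
\begin{itemize}
\item Exactly one member is a subject $i\notin T$. Then $\tau_k(i)$ lies in the $\Lambda_0$-ball of radius $R$ about the other member.
\item Both members are subjects outside $T$. Then $\tau_k(v)\in B^0_R(\tau_k(u))$.
\end{itemize}
Let $A$ be the set of subjects outside $T$ in these pairs, so that $|A|=\Omega(n)$. To describe $\tau_k^A$, give $Z$, the set of selected $u$, the position of each $v$ in its list, the values $\tau_k(u)$ for pairs of the second kind, and the positions in the balls above. Apart from $Z$ and at most $|A|/2$ explicit values, this takes $O(n)$ bits. By \eqref{eq-code}, $\imath(\tau_k^A\mid\Pi)\le\frac12|A|\log n+\op(n\log n)$, a contradiction.
\end{proof}

\subsection{Short messages and unbiased selection}

A \emph{state} is a pair $(\Pi,T)$, where $\Pi$ is a function of $(\widetilde G,\tau)$ that determines $T$ and $\Gamma_T$, and $T$ satisfies \eqref{eq-small}. By Proposition~\ref{prop-sub}, all spanning subgraphs of $\Gamma_{T,k}$ are then subcritical. The state is \emph{valid} if
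\begin{enumerate}[label=(V\arabic*)]
\item $\tau_1,\dots,\tau_L$ are independent given $(X,\Pi)$;
\item each $\tau_k$ is spread outside $T$ given $\Pi$;
\item each pair $((\Pi,\tau_k),\Gamma_{T,k})$ is free.
\end{enumerate}
Conditioning on a function of $(X,\Pi,\tau_k)$, for a single $k$, preserves (V1).

\begin{lemma}\label{lem-start}
The state $(\widetilde G,\emptyset)$ is valid.
\end{lemma}

\begin{proof}
Property (V1) follows from \eqref{eq-joint}. By symmetry $\tau_k$ is uniform given $\widetilde G$, which gives (V2). Local convergence shows that $\Gamma_{\emptyset,k}$ is unbiased. For $\ell\ne k$, given $\tau_k$ and the other labels, the vector $X_{V_\ell}$ is uniform subject to its sum. Hence
\[
H(X\mid\tau_k)\ge(L+1)n\log2-nh(\rho)-O(\log n).
\]
Mutual information is at most the average divergence from any fixed law. Using the Erd\H os--R\'enyi law gives $I(X;\widetilde G_\ell)\le\frac12\lambda_\ell nh(\epsilon_\ell)+O(1)$. By conditional independence,
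\[
H(X\mid\widetilde G,\tau_k)\ge H(X\mid\tau_k)-\sum_\ell I(X;\widetilde G_\ell)\ge\E\Sigma(\Gamma_{\emptyset,k})-o(n).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-short}
If $(\Pi,T)$ is valid, then $(\Pi,\Gamma_T)$ is free. If in addition $M$ is a short function of $(\Pi,\tau_\ell)$, then $((\Pi,M),T)$ is valid.
\end{lemma}

\begin{proof}
Adding $M$ preserves (V1), and it preserves (V2) by Lemma~\ref{lem-stable}. Apply Lemmas~\ref{lem-guess} and~\ref{lem-hide} with $W=(\Pi,\tau_\ell)$. They show that both $(\Pi,\Gamma_T)$ and $((\Pi,M),\Gamma_T)$ are free. By Lemma~\ref{lem-free}, $I(X;M\mid\Pi)=o(n)$. For $k\ne\ell$, (V1) gives
\[
I(X;M\mid\Pi,\tau_k)=H(M\mid\Pi,\tau_k)-H(M\mid X,\Pi)\le I(X;M\mid\Pi)=o(n),
\]
and for $k=\ell$ the left side vanishes. So (V3) is preserved.
\end{proof}

The next set of exposed subjects will be chosen interactively, so it depends on all layers. When $F_2>1$, a general function of all layers can be correlated with the labels. We must exclude this for the sets that arise here.

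\begin{lemma}\label{lem-unbiased}
If $(\Pi,T)$ is valid and $T'\subset[n]$ is $\Pi$-measurable, then every $\Gamma_{T',k}$ is unbiased.
\end{lemma}

\begin{proof}
We attach to the public graph artificial copies of what lies behind each hidden link, and we show that validity survives.

\medskip
\noindent{\bf Step 1: the construction.} Number the edges of $\Gamma$ at each vertex by a rule that depends only on $\widetilde G$. Encode a walk by its first vertex and its sequence of edge numbers. A \emph{$j$-phantom} is the code of a non-backtracking walk in $\Gamma$ whose first step is a hidden link of party $j$, in either direction. Its \emph{base} is the first vertex, and its label is the label of the last vertex. Its \emph{description} records four things about the last vertex: the part $V_\ell$ containing it, its degree, the number it gives to the last edge, and whether it lies in $T'$. A vertex of $\Gamma$ is its own base.

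The \emph{parent} of a phantom is obtained by deleting its last step. Its \emph{source} is obtained by deleting the first step and all further steps before the next hidden link. Each is a vertex of $\Gamma$ or a shorter phantom. A phantom has the same label as its source.

We go through stages $(t,k)$ in lexicographic order. Stage $(t,k)$ adds the $k$-phantoms of length $t$ as new vertices, appends their descriptions to $\Pi$, and appends their labels to $X$. All shorter phantoms are already present. Therefore the new phantoms, their sources and their descriptions are functions of $(\Pi,\tau_k)$. By \eqref{eq-mom}, the descriptions and the enlarged $X$ are short. We maintain the following graphs.
\begin{itemize}
\item $\Lambda_0$ is $\Gamma_T$ with each phantom joined to its parent, by an edge with the weight of its last step.
\item $\Lambda_j$ is $\Gamma_{T,j}$ with each $j$-phantom joined to its source by an edge of weight one, and with every other phantom joined to its parent as in $\Lambda_0$.
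\end{itemize}
We claim that (V1)--(V3) hold after every stage, with $\Lambda_j$ in place of $\Gamma_{T,j}$.

\medskip
\noindent{\bf Step 2: Lemma~\ref{lem-hide} applies to $\Lambda_j$ and $\Lambda_0$.} Suppose that all phantoms have length at most $t$. We check three hypotheses.

First, both graphs are subcritical. Each arises from a subgraph of $\Gamma_{T,j}$ by attaching at every vertex $v$ a tree of depth at most $t$. This tree has at most $s(v)=\sum_ub_t(u)$ vertices, where $u$ ranges over the $t$-ball of $v$ in $\Gamma$. All averaged moments of $s$ are bounded. Split the walks $\gamma$ in Proposition~\ref{prop-sub} according to whether the last vertex $\gamma_m$ has $s(\gamma_m)\le\zeta_1^{-m/2}$. Using \eqref{eq-mom} and Cauchy--Schwarz for the remaining walks, we get for every $q$
\[
\limsup_n\frac1n\E\sum_\gamma w(\gamma)s(\gamma_m)\le C\zeta_1^{m/2}+C_{q,t}\,C^m\zeta_1^{qm}.
\]
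For large $q$ this is summable in $m$. This handles roots in $\Gamma$, and another use of Cauchy--Schwarz handles phantom roots.

Second, if $\Lambda_j$ is unbiased given $(\Pi,\tau_j)$, then so is $\Lambda_0$. In both graphs a phantom is within distance $2t$ of its base, by induction on its length. So every $\Lambda_0$-ball lies in a $\Lambda_j$-ball of bounded radius. Map each phantom to its last vertex. Where $\Gamma$ is locally a tree, this map embeds balls of $\Lambda_0$ in $\Gamma$. It also embeds balls of $\Lambda_j$ once the edges to sources are contracted. Both broadcast laws are thus induced by the broadcast law on $\Gamma$, and so they agree.

Third, (V2) implies \eqref{eq-guess} with $R'=tR+2t$. Indeed, if $v\in B_R(o)\setminus B^0_{R'}(o)$, then the bases of $o$ and $v$ are within distance $tR$ in $\Gamma_{T,j}$ but not in $\Gamma_T$. Replace all list entries by their bases, and merge the lists of vertices with a common base. Bases with more than $K$ phantoms contribute negligibly as $K\to\infty$. For the other bases, Lemma~\ref{lem-guess} applies with $Z=X$.

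In particular, Lemma~\ref{lem-short} and its proof hold with $\Lambda_0,\Lambda_j$ in place of $\Gamma_T,\Gamma_{T,j}$.

\medskip
\noindent{\bf Step 3: one stage.} At stage $(t,k)$, first append the descriptions. This is a short message, so validity is preserved. Now enlarge the old labels $X^-$ to $X$. The new labels are functions of $(X^-,\Pi,\tau_k)$, so (V1) persists, and (V2) is unaffected. In $\Lambda_k$ we have only attached exact copies by edges of weight one, at places determined by $(\Pi,\tau_k)$. This keeps $\Lambda_k$ unbiased given $(\Pi,\tau_k)$, and it changes neither $\Sigma(\Lambda_k)$ nor $H(X\mid\Pi,\tau_k)$. So (V3) holds for $k$. By Lemma~\ref{lem-hide}, $(\Pi,\Lambda_0)$ is free both before and after the enlargement.

For a new phantom $v$, let $\xi_v$ be the product of its label and its parent's label, and let $\theta_v$ be the weight of the edge between them. For $j\ne k$, (V1) and Lemma~\ref{lem-free} give
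\[
H(\xi\mid X^-,\Pi,\tau_j)=H(\xi\mid X^-,\Pi)=\E\sum_v\big(\log2-h(\theta_v)\big)+o(n).
\]
This is the increase of $\E\Sigma(\Lambda_j)$, so the entropy bound in (V3) holds for $j$.

It remains to see that $\Lambda_j$ is unbiased. Since $\Lambda_0$ is unbiased given $\Pi$, we have $\E\sum_v|\E[\xi_v\mid\Pi]-\theta_v|=o(n)$. The display therefore shows that the law of $\xi$ given $(X^-,\Pi,\tau_j)$ has expected divergence $o(n)$ from the product of the laws of the $\xi_v$ given $\Pi$. Marton's inequality \cite{Mar86} states that a law on $N$ coordinates with divergence $d$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{Nd/2}$. Hence, after changing $o(n)$ coordinates in expectation, the $\xi_v$ become independent with means $\theta_v$, given $(X^-,\Pi,\tau_j)$. The old graph $\Lambda_j$ was unbiased given $(\Pi,\tau_j)$, so the new one is unbiased. This proves the claim.

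\medskip
\noindent{\bf Step 4: conclusion.} After stage $(R,L)$, the $R$-ball in $\Lambda_0$ about a vertex of $\Gamma$ is a copy of its $R$-ball in $\Gamma$, unless a cycle is nearby. The copy carries the same labels, and $\Pi$ tells which of its vertices stand for elements of $T'$. Since $\Lambda_0$ is unbiased given $\Pi$, the lemma follows.
\end{proof}

\subsection{Long messages and the proof of the lower bound}

We measure how much has been revealed about the permutations by
\[
\Psi(\Pi,T)=\sum_{j=1}^L\Delta_j+\tfrac13|T|\log n,\qquad\Delta_j=(n-|T|)\log n-\imath(\tau_j\mid\Pi).
\]
By \eqref{eq-code} we have $\Delta_j\ge-3n$ w.h.p. Also, $\Psi(\widetilde G,\emptyset)=O(n)$.

\begin{proposition}\label{prop-long}
Let $(\Pi,T)$ be valid. Let $M$ be a function of $(\Pi,\tau_\ell)$ with a prefix-free description of $|M|$ bits, and suppose that $\Psi(\Pi,T)+|M|\le(\kappa_1/3+\op(1))n\log n$. Then there is a valid state $(\Pi',T')$ such that $\Pi'$ determines $(\Pi,M)$ and
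\begin{equation}\label{eq-potential}
\Psi(\Pi',T')\le\Psi(\Pi,T)+|M|+\op(n\log n).
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1: choosing $T'$.} Put $\Pi_\ell=(\Pi,M)$ and $\Pi_j=\Pi$ for $j\ne\ell$. Fix $\eta>0$ and start from $U=T$. The parties take turns. Party $j$ looks for a set $A\subset[n]\setminus U$ with
\begin{equation}\label{eq-greedy}
|A|\ge\eta n\quad\text{and}\quad\imath(\tau_j^A\mid\tau_j^U,\Pi_j)<\tfrac23|A|\log n .
\end{equation}
Here $\imath$ is defined for each fixed pair $(A,U)$ and then evaluated at the current pair. The party either announces such a set, which is added to $U$, or announces that there is none. We stop when no party can find a set, and we call the final set $T'$.

Let $\Pi^+$ be $\Pi$ together with these announcements. We have not yet published $M$ or any new link. There are $O(1/\eta)$ announcements of $O(n)$ bits each, so $(\Pi^+,T)$ is valid by Lemma~\ref{lem-short}. Now let $\eta=\eta_n\to0$ so slowly that $1/\eta=o(\log n)$ and the $L$ entropy bounds in (V3) still hold. The announcements together are short, so $(\Pi^+,T)$ remains valid. By Lemma~\ref{lem-unbiased}, every $\Gamma_{T',k}$ is unbiased.

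\medskip
\noindent{\bf Step 2: spreadness and the potential.} Let $M_\ell=(M,\tau_\ell^{T'})$ and $M_j=\tau_j^{T'}$ for $j\neq\ell$. Set $\Pi'=(\Pi^+,M_1,\dots,M_L)$. Then (V1) holds. By Lemma~\ref{lem-stable}, applied first to the announcements and then to $(M_k)_{k\ne j}$, the three quantities
\begin{equation}\label{eq-three}
\imath(\tau_j^A\mid\tau_j^U,\Pi_j)\big|_{U=T'},\qquad\imath(\tau_j^A\mid\Pi^+,M_j),\qquad\imath(\tau_j^A\mid\Pi')
\end{equation}
agree up to $\op(n\log n)$. By the stopping rule, $\tau_j$ is therefore spread outside $T'$, both given $(\Pi^+,M_j)$ and given $\Pi'$. This proves (V2).

Let $\Delta_j(U)=(n-|U|)\log n-\imath(\tau_j\mid\tau_j^U,\Pi_j)$. By \eqref{eq-code}, w.h.p.\ $\sum_j\Delta_j(T)\le\sum_j\Delta_j+|M|+3n$. The chain rule gives
\[
\Delta_j(U\cup A)-\Delta_j(U)=\imath(\tau_j^A\mid\tau_j^U,\Pi_j)-|A|\log n .
\]
For the party that announces $A$, this is below $-\frac13|A|\log n$ by \eqref{eq-greedy}. For each other party it is at most $3n$ by \eqref{eq-code}. Sum over the at most $1/\eta$ additions, and use \eqref{eq-three} with $A=[n]$. This gives \eqref{eq-potential}. In particular $T'$ satisfies \eqref{eq-small}, so $(\Pi',T')$ is a state.

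\medskip
\noindent{\bf Step 3: entropy.} Let $\Lambda_0$ be $\Gamma_T$ together with the links of party $j$ at $T'$. Apply Lemmas~\ref{lem-guess} and~\ref{lem-hide} to the free pair $((\Pi^+,\tau_j),\Gamma_{T,j})$. They show that $((\Pi^+,M_j),\Lambda_0)$ is free. Since $(\Pi^+,\Gamma_T)$ is also free,
\[
I(X;M_j\mid\Pi^+)=h(\rho)\,\E|T'\setminus T|+o(n).
\]
Given $(X,\Pi^+)$, the variables $\tau_k$ and $M_j$ for $j\ne k$ are independent. Hence
\begin{align*}
H(X\mid\Pi',\tau_k)&\ge H(X\mid\Pi^+,\tau_k)-\sum_{j\ne k}I(X;M_j\mid\Pi^+)\\
&\ge\E\Sigma(\Gamma_{T,k})-(L-1)h(\rho)\,\E|T'\setminus T|-o(n)=\E\Sigma(\Gamma_{T',k})-o(n).
\end{align*}
As $\Gamma_{T',k}$ is subcritical and unbiased, (V3) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(i) and (iii)]
Assume \eqref{eq-budget}. Start from Lemma~\ref{lem-start} and apply Proposition~\ref{prop-long} to each of the $rL$ messages. By \eqref{eq-potential}, its hypothesis holds each time. We reach a valid state $(\Pi,T)$ that determines the blackboard. The output is a function of $W=(\Pi,\tau_k)$ for some $k$.

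Let $i\in[n]$ be uniform and independent of everything else. Adding $(i,\bm x(i))$ to $W$ lowers the conditional entropy of $X$ by at most $\log2$, so the pair in (V3) stays free. By Lemma~\ref{lem-free}, applied to balls of radius zero,
\[
\frac1{n^2}\sum_{i,j}\E\big[\E[\bm x(j)\mid W,\bm x(i)]^2\big]=o(1).
\]
Jensen's inequality gives $\E\|\E[\bm x\bm x^\top\mid W]\|_{\Fop}=o(n)$. By Cauchy--Schwarz, no function of $W$ achieves weak recovery.
\end{proof}

\section{Efficient protocols}\label{sec-upper}

In this section walks are taken in the union of the layers on $[n]$, and the \emph{word} of a walk lists the layers of its edges. Let $\mathbf P_k$ be the $L\times L$ matrix with entries $\mathbf P_k(j,\ell)=\rho^{2k\mathbf 1\{j\ne\ell\}}\epsilon_\ell^k\lambda_\ell$. It is a rank-one perturbation of a diagonal matrix, and its Perron eigenvalue is the largest root $z$ of
\[
\sum_\ell\frac{\rho^{2k}\epsilon_\ell^k\lambda_\ell}{z-(1-\rho^{2k})\epsilon_\ell^k\lambda_\ell}=1 .
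\]
Thus $z-1$ and $F_k-1$ have the same sign. Both protocols below stay within their budgets w.h.p., and they abort otherwise.

\subsection{The recovery protocol}

\begin{proof}[Proof of Theorem~\ref{thm-main}(ii)]
Party $1$ moves each of its edges to a private graph $G'$ with probability $\eta$, to a private graph $G''$ with probability $\eta$, and keeps it otherwise. We fix $\eta>0$ so small that the remaining layers still have $F_4>1$. Walks and words refer to these remaining layers.

For a word $\omega=(\ell_1,\dots,\ell_a)$ with $d$ changes of letter, let $\lambda_\omega$ be the product of the average degrees of its layers, and let $c_\omega=\rho^{2+2d}\prod_t\epsilon_{\ell_t}$. In the limiting tree, $c_\omega$ is the correlation of $\bm x$ between the two ends of a path with this word. Note that $c_{\omega\omega'}\ge c_\omega c_{\omega'}$. The sum $\sum_{\omega\in[L]^a}\lambda_\omega c_\omega^4$ grows exponentially in $a$, while $c_\omega$ takes only polynomially many values. We may therefore fix $a$ and a set $\Omega\subset[L]^a$ on which $c_\omega$ has a common value $c$, such that
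\[
N:=\sum_{\omega\in\Omega}\lambda_\omega\quad\text{satisfies}\quad Nc^4\ge2 .
\]
Let $\beta\in(0,1)$ and $m\ge1$ be constants to be chosen, and put $\delta=\beta N^{-m}$. The protocol is as follows.
\begin{enumerate}
\item Each subject publicly becomes a \emph{seed} with probability $\delta$. A non-backtracking walk is \emph{admissible} if it starts at a seed and its word is a prefix of a word in $\Omega^m$. In round $t\le am$, the parties write the last edges of all admissible walks of length $t$.
\item Let $U$ be the set of ends of admissible walks of length $am$. For each $i\in U$, party $1$ picks one such walk ending at $i$ uniformly at random and calls its seed $s(i)$. Let $\mathcal S$ consist of the vectors that vanish outside $U$ and whose value at $i\in U$ is a sign depending only on $s(i)$.
\item Let $A'$ be the adjacency matrix of $G'$. Party $1$ finds $\sigma,\sigma'\in\mathcal S$ that maximize
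\[
Q(\sigma,\sigma')=\sigma^\top\big(A'-\tfrac{\eta\lambda_1}{n}\bm1\bm1^\top\big)\sigma'
\]
up to an absolute constant factor. This is a bilinear form in the signs of the seeds, so it can be done in polynomial time \cite{AN06}.
\item Party $1$ outputs $\widehat{\bm x}\widehat{\bm x}^\top$, where $\widehat{\bm x}=A''\sigma$ and $A''$ is the adjacency matrix of $G''$.
\end{enumerate}
Below, $C,c_1,c_2$ are positive constants that do not depend on $\beta$ or $m$. Since $N\ge2$, w.h.p.\ there are at most $C\delta N^mn=C\beta n$ admissible walks. The budget is thus met when $\beta$ is a small constant multiple of $\kappa$.

Consider the walks in the limiting tree that end at the root and have a word in $\Omega^m$. They form generation $m$ of a Galton--Watson process with mean $N\ge2$ and finite variance. Hence the number $Z$ of those that start at a seed has $\E Z=\beta$ and $\E Z^2\le\beta+C\beta^2$. This gives $c_1\beta\le\Pb(Z>0)\le\beta$. Given the unlabeled tree, the choice of $s(i)$ is independent of the labels. Let $\sigma^*\in\mathcal S$ be given by $\sigma^*(i)=\bm x(s(i))$. By local convergence, w.h.p.
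\[
|U|\le2\beta n,\qquad|\mathcal S|\le2^{2\delta n},\qquad\langle\sigma^*,\bm x_1\rangle\ge\tfrac12c_1\rho\beta c^mn .
\]

Condition on the labels, the remaining layers and the random choices in the first two steps. The edges of $G'$ are then independent. Their probabilities differ from $\frac{\eta\lambda_1}n(1+\epsilon_1\bm x_1(i)\bm x_1(j))$ by a total of $O_\Pb(1)$ over all pairs. Each $Q(\sigma,\sigma')$ has variance at most $C\beta^2n$. Bernstein's inequality and a union bound show that w.h.p.
\[
\max_{\sigma,\sigma'\in\mathcal S}\Big|Q(\sigma,\sigma')-\frac{\eta\lambda_1\epsilon_1}{n}\langle\sigma,\bm x_1\rangle\langle\sigma',\bm x_1\rangle\Big|\le C(\beta\sqrt\delta+\delta)n .
\]
At $(\sigma^*,\sigma^*)$ the main term is at least $c_2\beta^2c^{2m}n$. The ratio of the error to this quantity is at most $C((\beta2^m)^{-1/2}+(\beta2^m)^{-1})$. We make it a sufficiently small constant by taking $m=\log_2(1/\beta)+O(1)$. The pair found in the third step then satisfies $|\langle\sigma,\bm x_1\rangle|=\Omega(n)$ w.h.p.

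Finally, condition also on $G'$ and $\sigma$. Chebyshev's inequality gives
\[
\langle\widehat{\bm x},\bm x\rangle=\frac{\eta\lambda_1}{n}\Big(\langle\sigma,\bm1\rangle\langle\bm x,\bm1\rangle+\epsilon_1\langle\sigma,\bm x_1\rangle\langle\bm x,\bm x_1\rangle\Big)+\op(n)=\eta\lambda_1\epsilon_1\rho\langle\sigma,\bm x_1\rangle+\op(n).
\]
Also $\|\widehat{\bm x}\|^2\le\sum_i\deg_{G''}(i)^2=O(n)$ w.h.p. So the output achieves weak recovery, after $am=O(\log(1/\kappa))$ rounds.
\end{proof}

\subsection{The detection protocol}

\begin{proof}[Proof of Theorem~\ref{thm-detect}]
We use a weighted cycle count of the kind introduced in \cite{GHL26}, with a fixed length $k\ge3$. For a cycle with word $\omega$ and $d$ cyclic changes of letter, put $\bar c_\omega=\rho^{2d}\prod_t\epsilon_{\ell_t}$ and $\lambda_\omega=\prod_t\lambda_{\ell_t}$. The cycle is present with probability $n^{-k}\lambda_\omega$ under $\Qb$ and $n^{-k}\lambda_\omega(1+\bar c_\omega)$ under $\Pb$. Let $f$ be the sum of $\bar c_\omega$ over the $k$-cycles that are present. Then
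\[
\E_\Pb f-\E_\Qb f\longrightarrow\mu_k:=\frac{1}{2k}\operatorname{tr}\mathbf P_2^k .
\]
Vertex-disjoint cycles are independent, and pairs of distinct overlapping cycles contribute $O(1/n)$ to the variance. So both variances are at most $2\mu_k+o(1)$. The eigenvalues of $\mathbf P_2$ are nonnegative and $F_2>1$, so $\mu_k\to\infty$. For large $k$, thresholding $f$ has error at most $\alpha+o(1)$.

It remains to find all $k$-cycles cheaply. Publish a uniformly random map $\phi:[n]\to[K]$, where $K=\lceil\log n\rceil$. In round $t\le k$, party $\ell$ writes a multiset for each subject $i$. It consists of the values of $\phi$ at the first vertices of all non-backtracking walks of length $t$ that reach $i$ by an edge of $\bm G_\ell$. The party can compute the contribution of each of its directed edges $(j,i)$ recursively. For $t\ge2$ it is the union of the multisets written for $j$ in round $t-1$, minus the contribution of $(i,j)$ in that round. W.h.p.\ there are $O(n)$ walks, so these rounds cost $O(n\log\log n)$ bits.

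Flag $i$ if $\phi(i)$ occurs in one of its multisets in round $k$. Every vertex on a $k$-cycle is flagged. A vertex whose $k$-ball is a tree is flagged with probability at most the size of that ball divided by $K$. In $k$ further rounds, the parties write all edges on walks of length at most $k$ from flagged vertices. Under either law the expected number of these edges is $O(n/K)$, so they cost $O(n)$ bits in expectation. The blackboard now determines $f$.
\end{proof}

\appendix

\section{Supplementary proofs in Section~\ref{sec-lower}}\label{sec-app}

\subsection{Proof of Proposition~\ref{prop-sub}}\label{app-sub}

All walks in this proof are non-backtracking. Call a walk \emph{plain} if none of its interior vertices is a subject. A plain walk stays in one layer, except possibly for a link at each end. A walk in $\Gamma_{T,k}$ that is not plain meets $T$. If $|T|=\op(n)$, the walks of length $m$ that meet $T$ contribute $o(n)$ by \eqref{eq-mom}. The plain ones contribute at most $Cn(\max_\ell\epsilon_\ell^2\lambda_\ell)^m$. This proves the proposition with $\kappa_1=0$.

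Now assume $F_4<1$. We choose constants $\zeta,A,t_0,\kappa_1$ in this order.

\medskip
\noindent{\bf Step 1: atypical vertices are very rare.} For $\zeta<1$ put
\[
K_t(v)=\sum_\gamma\zeta^{-2|\gamma|}w(\gamma)^2+\sum_{\gamma\text{ plain}}\zeta^{-|\gamma|}w(\gamma),
\]
where $\gamma$ ranges over the walks in $\Gamma$ from $v$ of length $|\gamma|\le t$. We claim that for $\zeta$ close to one, $K_\infty$ has finite moments of all orders at the root of the limiting tree.

A walk with $g$ layer edges has length at most $3g+2$. Consider the percolation that keeps each link with probability $\rho^4$ and each edge of layer $\ell$ with probability $\zeta^{-6}\epsilon_\ell^4$. The first sum is at most $\zeta^{-4}$ times the expected size of the root cluster, given the tree. The layer edges of this cluster form a multi-type branching process with mean matrix $\zeta^{-6}\mathbf P_4$. For $\zeta$ near one this process is subcritical, and its offspring laws have exponential moments. So the cluster size has all moments, and Jensen's inequality applies. The second sum is treated in the same way within a single layer, with probabilities $\zeta^{-1}\epsilon_\ell^2$ and \eqref{eq-sub}.

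Let $\mathsf{Bad}_t=\{v:K_t(v)>\zeta^{-t/2}\}$. Let $N_t$ be the set of vertices within distance $t+1$ of $\mathsf{Bad}_t$ in $\Gamma$. For every $q$ we have $|\mathsf{Bad}_t|\le C_q\zeta^{qt/2}n$ w.h.p. By Cauchy--Schwarz and \eqref{eq-mom}, for every $A$ there is $t_0\geq2$ such that
\begin{equation}\label{eq-rare}
|N_t|\le e^{-2At}n\quad\text{w.h.p., for each fixed }t\ge t_0 .
\end{equation}
In the same way, if $\kappa_1>0$ is small enough, then w.h.p.\ the $t_0$-neighborhood of $T$ has at most $e^{-At_0}n$ vertices.

\medskip
\noindent{\bf Step 2: walks inside a small set.} We claim that if $A$ is large, then for each fixed $t$, w.h.p.\ every vertex set $U$ with $|U|\le e^{-At}n$ spans at most $(1+\frac1{2t})|U|$ edges of $\Gamma$. For the union of the layers on $[n]$, this follows from a union bound. Indeed, for $s\le e^{-At}n$, the sets of size $s$ contribute at most
\[
(en/s)^s(Cs/n)^{(1+1/(2t))s}\le\big(C'(s/n)^{1/(2t)}\big)^s\le2^{-s},
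\]
and each term tends to zero. Now let $U\subset V(\Gamma)$ project to $\bar U\subset[n]$. Then $U$ spans at most $|U|-|\bar U|$ links and at most $(1+\frac1{2t})|\bar U|$ layer edges. The claim follows.

Fix such a set $U$. By the fractional form of Hall's theorem, each edge inside $U$ can distribute mass $(1+\frac1{2t})^{-1}$ between its ends so that no vertex receives more than one. A fractional matching in a bipartite graph is a mixture of matchings. Hence there is a random partial orientation of these edges in which all out-degrees are at most one and each edge is unoriented with probability at most $\frac1{2t}$. A walk of length $t$ in $U$ has all its edges oriented with probability at least $\frac12$. In that case it follows the orientation for some $a$ steps and goes against it for the remaining $t-a$ steps.

Let $O_a(u,z)=w(\gamma)$ if the walk $\gamma$ that follows the orientation from $u$ for $a$ steps ends at $z\notin\mathsf{Bad}_t$, and let $O_a(u,z)=0$ otherwise. Each row has at most one nonzero entry, so
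\[
\|O_a\|_{\rm op}^2=\max_z\sum_uO_a(u,z)^2\le\zeta^{2a}\zeta^{-t/2}.
\]
Consider the matrix whose $(u,v)$ entry is the sum of $w(\gamma)$ over the walks of length $t$ from $u$ to $v$ inside $U\setminus\mathsf{Bad}_t$. It is entrywise at most $2\sum_{a=0}^t\E[O_aO_{t-a}^\top]$, where the expectation is over the orientation. Its operator norm is therefore at most $2(t+1)\zeta^{t/2}$.

The analogous matrix for plain walks avoiding $\mathsf{Bad}_t$, with no restriction to $U$, has row and column sums at most $\zeta^{t/2}$. So its norm is at most $\zeta^{t/2}$.

\medskip
\noindent{\bf Step 3: cutting a long walk.} Given a walk of length $m$ in $\Gamma_{T,k}$, find the least $t\ge t_0$ such that its initial piece of length $t$ avoids $\mathsf{Bad}_t$. Remove this piece, and repeat for as long as possible. A piece of length $t>t_0$ meets $\mathsf{Bad}_{t-1}$, so it lies in $N_{t-1}$. A piece of length $t_0$ is plain or lies in the $t_0$-neighborhood of $T$. By Steps 1 and 2, the weight matrix $Q_t$ of all possible pieces of length $t$ satisfies
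\[
\|Q_t\|_{\rm op}\le(2t+3)\zeta^{t/2}\quad\text{w.h.p.}
\]

The final remainder has some length $t$, and either $t<t_0$ or the remainder meets $\mathsf{Bad}_t$. Let $y_t(u)$ be the total weight of such remainders from $u$. For $t\ge t_0$ and $A$ large, \eqref{eq-mom} and \eqref{eq-rare} give w.h.p.
\[
\|y_t\|^2\le\sum_{u\in N_t}b_t(u)^2\le e^{-At}C^tn\le\zeta^tn .
\]
Hence $\|y_t\|\le C\zeta^{t/2}\sqrt n$ for all $t\le m$ w.h.p., where $C$ may now depend on $t_0$.

Take $t_0$ so large that $\sum_{t\ge t_0}(2t+3)\zeta^{t/4}\le\frac12$. Then, for fixed $m$, w.h.p.
\[
\sum_{|\gamma|=m}w(\gamma)\le\sum_{s\ge0}\ \sum_{\substack{t_1+\dots+t_s+t=m\\ t_1,\dots,t_s\ge t_0}}\bm1^\top Q_{t_1}\cdots Q_{t_s}y_t\le Cn\zeta^{m/4}.
\]
By \eqref{eq-mom}, the exceptional event contributes $o(n)$ to the expectation. This proves the proposition with $\zeta_1=\zeta^{1/4}$.\qed

\subsection{Proof of Lemma~\ref{lem-free}}\label{app-free}

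\noindent{\bf Step 1: conditional information in a tree.} Under the broadcast law, every vertex set $A$ satisfies
\begin{equation}\label{eq-tree}
I(X_u;X_v\mid X_A)\le w(u,v).
\end{equation}
Indeed, given $X_A$, the labels on the path from $u$ to $v$ form a Markov chain. If one of them is deterministic, the information vanishes. Otherwise two consecutive labels have a law proportional to $(1+\theta xy)(1+ax)(1+by)$ with $|a|,|b|<1$. Their squared correlation is
\[
\frac{\theta^2(1-a^2)(1-b^2)}{(1-\theta^2a^2)(1-\theta^2b^2)}\le\theta^2 .
\]
Correlations multiply along a Markov chain of signs, and the mutual information of two signs is at most their squared correlation. This proves \eqref{eq-tree}. By Pinsker's inequality and the chain rule, under the broadcast law we also get
\begin{equation}\label{eq-far}
\E\big(m(A\cup A')-m(A)\big)^2\le\min\Big\{1,\,2\sum_{v\in A'}w(o,v)\Big\}.
\end{equation}

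\medskip
\noindent{\bf Step 2: an entropy identity.} Every subsequence has a further subsequence along which the rooted balls converge under $\Eb$. The limit is a finite measure $\E_*$ on rooted trees. It is invariant under moving the root across an edge, since this holds in finite graphs. By subcriticality, $\sum_vw(o,v)<\infty$ almost everywhere.

Fix such a tree with broadcast labels. Give its vertices independent uniform times, and let $X_{<v}$ be the labels with times earlier than that of $v$. Let $J(u,v)$ be the average of $I(X_u;X_v\mid X_{<v})$ over the times. Apply the chain rule, in time order, on finite sets that exhaust the tree. Martingale convergence and the summable bound \eqref{eq-tree} give
\[
\log2=\sum_vJ(o,v).
\]
For a neighbor $u$ of $o$, expand $h(\theta_{ou})=H(X_o)+H(X_u)-H(X_o,X_u)$ in the same way. If $v$ is on the side of $u$, then $I(X_o,X_u;X_v\mid X_{<v})=I(X_u;X_v\mid X_{<v})$ by the Markov property, and symmetrically on the side of $o$. Thus
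\[
h(\theta_{ou})=\sum_{v\text{ on the side of }u}J(o,v)+\sum_{v\text{ on the side of }o}J(u,v).
\]
After summing over $u$, the two terms have the same $\E_*$-mean. Hence $\frac12\E_*\sum_{u\sim o}h(\theta_{ou})=\E_*\sum_{v\ne o}J(o,v)$, and so
\[
\E_*J(o,o)=\E_*\Big[\log2-\frac12\sum_{u\sim o}h(\theta_{ou})\Big]=\lim\frac1n\E\Sigma(\Lambda).
\]
The vertices earlier than $o$ are distributed as $S$, so $J(o,o)$ is the mean of $\log2-h(m(S))$.

\medskip
\noindent{\bf Step 3: the criterion.} On the finite graph, the chain rule in random order gives $\frac1nH(X\mid W)=\Eb[\log2-h(\widehat m(S))]$. Together with Step 2 and \eqref{eq-far}, this yields
\[
\frac1n\big(\E\Sigma(\Lambda)-H(X\mid W)\big)=\Eb\big[h(\widehat m(S))-h(m(S\cap B_R))\big]+e_{n,R},
\]
where $\lim_R\limsup_n|e_{n,R}|=0$. Let $\bar m$ be the conditional $\Eb$-mean of $X_o$ given the isomorphism class of $B_R$ with the labels on $S\cap B_R$. It is also the conditional mean of $\widehat m(S)$. As $\Lambda$ is unbiased, $\Eb|\bar m-m(S\cap B_R)|=o(1)$. Since $h(t)-t^2/2$ is convex,
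\[
\Eb\big[h(\widehat m(S))-h(\bar m)\big]\ge\tfrac12\Eb(\widehat m(S)-\bar m)^2 .
\]
This proves the upper bound on $H(X\mid W)$, and it shows that freeness implies \eqref{eq-local}. The converse follows from the uniform continuity of $h$.

\medskip
\noindent{\bf Step 4: consequences of freeness.} Let $D\subset B_R$ be $W$-measurable. Given $(W,X,o,p)$, the law of $S\setminus D$ has density at most $(1-p)^{-|B_R|}$ with respect to the law of $S$. For fixed $R$ this bound is tight as a family of random variables. So \eqref{eq-local} implies
\[
\lim_{R'\to\infty}\limsup_{n\to\infty}\Eb\Big(\widehat m(S\setminus D)-m\big((S\cap B_{R'})\setminus D\big)\Big)^2=0 .
\]
Combining this with \eqref{eq-far} gives
\begin{equation}\label{eq-last}
\limsup_{n\to\infty}\Eb\Big(\widehat m(S\setminus D)-m\big((S\cap B_R)\setminus D\big)\Big)^2\le\omega_R,
\end{equation}
provided that the labels may be replaced by broadcast labels when we apply \eqref{eq-far}.

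Unbiasedness permits this for $D=B_R\setminus B_{R_0}$ with $R_0<R$, because this set is determined by the rooted ball. Take conditional expectations given $(W,S,X_{S\cap B_{R_0}})$ and let $R\to\infty$. We find that $\Eb(\widehat m(S\cap B_{R_0})-m(S\cap B_{R_0}))^2\to0$. On a ball of bounded size, each value of $S\cap B_{R_0}$ has probability bounded below. Therefore
\[
\Eb\max_{A\subset B_{R_0}\setminus\{o\}}|\widehat m(A)-m(A)|\longrightarrow0\quad\text{for every }R_0 .
\]
Reveal the labels of a ball one at a time, and apply this with each of its vertices as the root. It follows that $\Lambda$ is unbiased given $W$.

The replacement is now permitted for every $W$-measurable $D$, so \eqref{eq-last} holds in general. Finally, $\widehat m((S\cap B_R)\setminus D)$ is the $L^2$-projection of $\widehat m(S\setminus D)$ onto a space that contains $m((S\cap B_R)\setminus D)$. Thus \eqref{eq-last} implies \eqref{eq-delete}.\qed

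\end{document}
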